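# A Quasi-Polynomial Method for Minimal Solutions of Strongly Convex Set Optimization Problems, and Its Near-Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work presents a method that computes globally minimal solutions of set optimization problems whose objective map consists of $p$ smooth, strongly convex vector functions. The ordering cone need not be finitely generated, and no regularity is assumed. The solution returned is at least as good as a prescribed starting point, up to a tolerance $\eta$. We begin by shifting each element of the initial image by a small random amount. We then prove that, with high probability, every global minimizer of the resulting scalarization is determined by $O(\eta^{-1}\log^2p)$ components, whatever the number of variables. An exact minimal solution is therefore obtained from $p^{O(\eta^{-1}\log^2p)}$ convex programs, whereas direct enumeration needs $p^p$. Finally, we construct problems, already with two objectives, on which every randomized first-order method needs nearly the same exponent. For a fixed cone, fixed conditioning and a fixed small tolerance, the complexity of the problem is thus $\exp((\log p)^{3+o(1)})$.

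## 1 Introduction

In a set optimization problem, each decision is judged by a whole set of outcomes. Such models arise in several areas [1]:

- Optimization under uncertainty: the set collects the cost vectors of all scenarios.
- Finance: the set describes the positions that a portfolio makes attainable.
- Game theory: the set lists the payoffs that a strategy can produce.

We follow the set approach of Kuroiwa [2]. Let $K\subset\mathbb R^m$ be a closed, convex, solid and pointed cone, and fix $e\in\operatorname{int}(K)$. For $U,V\subset\mathbb R^m$, write
$$U\preceq^\ell V\iff V\subseteq U+K,\qquad U\prec^\ell V\iff V\subseteq U+\operatorname{int}(K).$$
The problem under study is
$$(\mathcal{SOP}_\ell)\qquad \preceq^\ell\text{-}\min_{x\in\mathbb R^n}F(x),\qquad F(x):=\{f^1(x),\dots,f^p(x)\},$$
where $p\ge2$ and each $f^i:\mathbb R^n\to\mathbb R^m$ is continuously differentiable.

Bouza, Quintana and Tammer [3] introduced a steepest descent method for this problem. Conjugate gradient methods followed [4], including the Hager–Zhang method of Raushan, Ghosh and Peng [5], and so did proximal gradient methods [6]. All of them improve on a starting point $x_0$, but their guarantees concern stationarity. The authors of [5] explain that weakly minimal points are the real goal, and that they settle for stationary points because the former are hard to identify. Even for strongly convex components, a stationary point need not be weakly minimal [6, Section 3].

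Global approaches are expensive. Branch and bound [7] subdivides the decision space. The vectorization scheme of Eichfelder, Quintana and Rocktäschel [8], which is the closest earlier work, uses $N$ copies of the image, where $N$ is a covering number. For convex components, enumerating the choices in that scheme gives $p^N$ convex programs, and $N$ may equal $p$. One can find *some* weakly minimal point cheaply by minimizing a weighted sum of the coordinates of each $f^i$. That point, however, may give up most of the outcomes available at $x_0$.

We therefore ask what it costs to find a global solution $x$ with $F(x)\preceq^\ell F(x_0)+\eta e$. Without convexity the cost is exponential in $n$, even for $p=m=1$ [9]. We assume $\mu$-strong convexity, condition number $\kappa$ and a gradient bound $G$, and we put $\Theta:=G^2/\mu$ and $k:=\Theta/\eta$. The results are as follows.

1. An exact minimal solution can be obtained from $p^{O(k(\kappa\ln p+m)\ln p)}$ convex programs. An $\varepsilon$-weakly minimal solution can be obtained from $p^{O(s)}\kappa\ln(2\Theta/\varepsilon)$ first-order evaluations, where
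$$s=\min\{\Theta/\varepsilon,\ k(\kappa\ln p+m)\ln p\}$$
(Theorem 4.2). Neither bound depends on $n$.
2. For every cone with $m\ge2$, for $\kappa=3$, and for $k$ between an absolute constant and $p^{1/100}$, every randomized first-order method needs $p^{\Omega(s')}$ evaluations, where
$$s'=\min\Big\{\Theta/\varepsilon,\ \frac{k\ln^2p}{\ln(k\ln p)\,\ln\ln p}\Big\}$$
(Theorem 5.1).

The exponent thus grows like $1/\varepsilon$ at first and then stops growing, at about $k\ln^2p$.

Several tools are borrowed. Enumeration of small supports gives approximation schemes for clustering [10] and for games [11], and the term $\Theta/\varepsilon$ comes from the core-set argument of [12]. In those schemes the support grows without bound as the error tends to zero. Random perturbation as a route to exact solutions is the theme of smoothed analysis [13]. We also use the exponential shifts of [14], Maurey's sampling argument [15], and the dual Sudakov inequality of Pajor and Tomczak-Jaegermann with Talagrand's proof [16, Section 3.3]. The new elements are the sparsity theorem for exact global minimizers (Theorem 4.1) and the construction showing that it is nearly sharp.

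Section 2 fixes the notation. Section 3 describes the method, and Section 4 analyses it. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries and terminologies

We write $[p]:=\{1,\dots,p\}$ and $t_+:=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean, and $\nabla f^i(x)\in\mathbb R^{n\times m}$ is the transposed Jacobian. As in [5], we use the compact convex generator $C:=\{w\in K^*\mid w^\top e=1\}$ of the dual cone and the functional
$$\phi(y):=\max_{w\in C}w^\top y .$$

**Lemma 2.1** [1, Section 5.2]. *The functional $\phi$ is sublinear, and $\phi(y+te)=\phi(y)+t$ for $t\in\mathbb R$. Moreover, $\phi(y)\le0$ if and only if $y\in-K$, and $\phi(y)<0$ if and only if $y\in-\operatorname{int}(K)$.*

**Definition 2.1.** Let $\eta,\varepsilon\ge0$, and let a starting point $x_0$ be given. A point $x$ is

1. *minimal* if $F(z)\preceq^\ell F(x)$ implies $F(x)\preceq^\ell F(z)$ for every $z\in\mathbb R^n$;
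2. *$\varepsilon$-weakly minimal* if no $z\in\mathbb R^n$ satisfies $F(z)\prec^\ell F(x)-\varepsilon e$;
3. an *$(\eta,\varepsilon)$-solution* if it is $\varepsilon$-weakly minimal and $F(x)\preceq^\ell F(x_0)+\eta e$.

An *evaluation* returns the values and Jacobians of all $p$ components at one point. The following assumption is in force throughout.

> **Assumption 2.1.** For every $i\in[p]$ and $w\in C$, the function $w^\top f^i$ is $\mu$-strongly convex, with $\mu>0$, and has an $L$-Lipschitz gradient.

Let $G_0:=\max_{i\in[p],\,w\in C}\|\nabla f^i(x_0)w\|$, and let $\mathcal D$ be the closed ball with centre $x_0$ and radius $G_0/\mu$. Let $G>0$ satisfy
$$\|\nabla f^i(x)w\|\le G\qquad(x\in\mathcal D,\ i\in[p],\ w\in C).$$
We put $\kappa:=L/\mu$ and $\Theta:=G^2/\mu$.

For $i,j\in[p]$, define
$$d_{ij}(x):=\phi\big(f^i(x)-f^j(x_0)\big),\qquad d_j(x):=\min_{i\in[p]}d_{ij}(x).$$
Each $d_{ij}$ is $\mu$-strongly convex, and its subgradients at $x$ have the form $\nabla f^i(x)w$ with $w\in C$. Hence $d_{ij}$ and $d_j$ are $G$-Lipschitz on $\mathcal D$. Let
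$$\mathcal S:=\Big\{x\in\mathbb R^n\ \Big|\ 0\in\operatorname{conv}\bigcup_{i,j}\partial d_{ij}(x)\Big\}.$$

**Lemma 2.2.** $\mathcal S\subseteq\mathcal D$.

*Proof.* A point $x\in\mathcal S$ is a critical point of a convex combination of functions $w^\top f^i$. This combination is $\mu$-strongly convex, and its gradient at $x_0$ has norm at most $G_0$. Thus $\|x-x_0\|\le G_0/\mu$. ∎

## 3 Random shifts and the sparse enumeration method

For shifts $\xi_1,\dots,\xi_p\ge0$, define the nonconvex function
$$\Psi(x):=\max_{j\in[p]}\{d_j(x)+\xi_j\},\qquad \Psi^*:=\inf\Psi .$$
Let $J(x)$ be the set of indices attaining this maximum. For a nonempty set of pairs $B\subseteq[p]^2$, define
$$H_B(x):=\max_{(i,j)\in B}\{d_{ij}(x)+\xi_j\},\qquad x_B:=\operatorname*{argmin}_{x\in\mathbb R^n}H_B(x).$$
The function $H_B$ is $\mu$-strongly convex. So $x_B$ exists, is unique, and belongs to $\mathcal S$.

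The next lemma connects these objects with $\mathcal{SOP}_\ell$.

**Lemma 3.1.** *The following statements hold.*

1. *If $F(z)\preceq^\ell F(x)$, then $\Psi(z)\le\Psi(x)$. If $F(z)\prec^\ell F(x)-\varepsilon e$, then $\Psi(z)<\Psi(x)-\varepsilon$.*
2. *We have $\Psi(x_0)\le\max_j\xi_j$, and $F(x)\preceq^\ell F(x_0)+\Psi(x)e$ for all $x$.*
3. *The function $\Psi$ attains its minimum. Every minimizer $x^*$ equals $x_B$ for some $B$ with $|B|=|J(x^*)|$.*

*Proof.* By Lemma 2.1, the hypotheses in (1) give $d_j(z)\le d_j(x)$ and $d_j(z)<d_j(x)-\varepsilon$, respectively, for all $j$. Statement (2) follows from $d_j(x_0)\le d_{jj}(x_0)=0$ and $d_j(x)\le\Psi(x)$.

For $a\in[p]^p$, let $B(a):=\{(a_j,j)\mid j\in[p]\}$. Then
$$\Psi=\min_{a\in[p]^p}H_{B(a)},\tag{1}$$
so the minimum of $\Psi$ is attained. Given a minimizer $x^*$, choose $a$ with $d_{a_jj}(x^*)=d_j(x^*)$ for all $j$. By (1), $x^*$ minimizes $H_{B(a)}$. Near $x^*$, this function equals $H_B$ with $B:=\{(a_j,j)\mid j\in J(x^*)\}$. Since $H_B$ is convex, $x^*=x_B$. ∎

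Formula (1) is the direct enumeration of $p^p$ convex programs. By Lemma 3.1(3), far fewer suffice when $J(x^*)$ is small, and the random shifts are chosen to make it small.

> **Algorithm 1** (sparse enumeration method for $\mathcal{SOP}_\ell$)
>
> **Step 1.** Choose $x_0$, $\eta\in(0,\Theta]$ and $\varepsilon\in[0,\eta]$. Put $k:=\Theta/\eta$ and
> $$s_1:=\lceil2400\,k(\kappa\ln p+m)\ln p\rceil,\quad s_2:=2\lceil6\Theta/\varepsilon\rceil,\quad s:=\min\{s_1,s_2\},$$
> with $s_2:=\infty$ if $\varepsilon=0$.
>
> **Step 2.** Draw independent exponential variables $\xi_1,\dots,\xi_p$ with mean $\beta:=\eta/(3\ln p)$.
>
> **Step 3.** For every nonempty $B\subseteq[p]^2$ with $|B|\le s$, compute $\tilde x_B\in\mathcal D$ with $\|\tilde x_B-x_B\|\le\varepsilon/(2G)$.
>
> **Step 4.** Among $x_0$ and the points $\tilde x_B$, keep those with the least value of $\Psi$. Return a kept point $\hat x$ whose image is $\preceq^\ell$-minimal among the images of the kept points.

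**Well-definedness of Algorithm 1.** Step 4 is possible because a finite nonempty preordered set has a minimal element. Step 3 involves at most $p^{2s}$ convex programs. If $\varepsilon=0$, they are solved exactly.

If $\varepsilon>0$, we use the gradient method for minimax problems [17, Section 2.3]. At a point $x$, let $x^+$ minimize the $L$-strongly convex model
$$\widetilde H(y):=\max_{(i,j)\in B}\big\{\phi\big(f^i(x)+\nabla f^i(x)^\top(y-x)-f^j(x_0)\big)+\xi_j\big\}+\tfrac L2\|y-x\|^2 .$$
Assumption 2.1 gives $H_B(y)\le\widetilde H(y)\le H_B(y)+\frac{L-\mu}2\|y-x\|^2$. Therefore
$$H_B(x_B)\le\widetilde H(x^+)\le H_B(x_B)+\tfrac{L-\mu}2\|x-x_B\|^2-\tfrac L2\|x^+-x_B\|^2,$$
so $\|x^+-x_B\|^2\le(1-1/\kappa)\|x-x_B\|^2$. Since $\|x_0-x_B\|\le G/\mu$, it suffices to take $\lceil2\kappa\ln(2\Theta/\varepsilon)\rceil$ such steps from $x_0$ and then project onto $\mathcal D$.

## 4 Convergence analysis

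We first show that, as $x$ ranges over $\mathcal S$, the vector $(d_1(x),\dots,d_p(x))$ takes few values up to a small error. The finite set below does not depend on the shifts, and the algorithm never computes it.

**Lemma 4.1.** *Let $0<\delta\le\Theta$. There is a finite set $\mathcal N\subset\mathbb R^n$ with*
$$\ln|\mathcal N|\le133\,\frac\Theta\delta\,(\kappa\ln p+m)$$
*such that every $x\in\mathcal S$ has a point $x'\in\mathcal N$ with $\max_j|d_j(x)-d_j(x')|\le\delta$.*

*Proof.* Put $T:=\lceil\kappa\Theta/\delta\rceil$ and $\rho:=G/(\mu\sqrt T)$. Call $z$ an *anchor* if it minimizes an average of $T$ of the functions $d_{ij}$, with repetition allowed. There are at most $p^{2T}$ anchors, and they lie in $\mathcal S\subseteq\mathcal D$.

Let $x\in\mathcal S$. There is a probability distribution on triples $(i,j,g)$, with $g\in\partial d_{ij}(x)$, under which $g$ has mean zero. Since $\|g\|\le G$, the average $\bar g$ of $T$ independent draws satisfies $\mathbb E\|\bar g\|^2\le G^2/T$. Fix an outcome with $\|\bar g\|\le G/\sqrt T$. The vector $\bar g$ is a subgradient at $x$ of the corresponding $\mu$-strongly convex average. Hence $x$ is within distance $\rho$ of an anchor.

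Now fix an anchor $z$ and define the seminorm
$$\|v\|_z:=\max_{i\in[p],\,w\in C}|v^\top\nabla f^i(z)w| .$$
On the ball of radius $\rho$ about $z$, the first-order Taylor remainder of each $w^\top f^i$ at $z$ lies in $[0,L\rho^2/2]\subseteq[0,\delta/2]$. So, for $x,x'$ in this ball,
$$\max_j|d_j(x)-d_j(x')|\le\|x-x'\|_z+\delta/2.\tag{2}$$

It remains to cover the ball in this seminorm. Let $\zeta$ be a standard Gaussian vector in $\mathbb R^n$, and let $\Pi_i$ be the orthogonal projection onto the range of $\nabla f^i(z)$. Each $\|\Pi_i\zeta\|$ is a $1$-Lipschitz function of $\zeta$ with mean at most $\sqrt m$. Gaussian concentration therefore gives
$$\mathbb E\|\zeta\|_z\le G\,\mathbb E\max_i\|\Pi_i\zeta\|\le G\big(\sqrt m+\sqrt{2\ln p}\big)=:W.$$
The symmetric set $A:=\{v\mid\|v\|_z\le2W\}$ thus has Gaussian measure at least $1/2$. By symmetry, for every $y$,
$$\mathbb P(\zeta\in y+A)=\exp(-\|y\|^2/2)\,\mathbb E\big[\mathbf 1_A(\zeta)\cosh(y^\top\zeta)\big]\ge\tfrac12\exp(-\|y\|^2/2).$$
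Suppose that points $x^1,\dots,x^N$ of the ball are pairwise more than $\delta/2$ apart in $\|\cdot\|_z$. Then the sets $(8W/\delta)(x^l-z)+A$ are disjoint, and so
$$\ln N\le\ln2+\frac{32W^2\rho^2}{\delta^2}\le\ln2+64\,\frac\Theta\delta\,(m+2\ln p).$$
Take a maximal such family for each anchor, and let $\mathcal N$ be their union. Inequality (2) gives the approximation property. Adding $2T\ln p\le4\kappa(\Theta/\delta)\ln p$ to the last bound gives the estimate for $\ln|\mathcal N|$. ∎

The next lemma says that exponential shifts leave few near-ties at the top. We include its short proof.

**Lemma 4.2** [14]. *Let $a\in\mathbb R^p$ and $X_j:=a_j+\xi_j$, with $\xi$ as in Step 2. For every integer $s\ge1$,*
$$\mathbb P\Big(\big|\{j\mid X_j\ge\max_lX_l-\beta\}\big|>s\Big)\le\exp(-s/3).$$

*Proof.* We may assume $s<p$. Almost surely the $X_j$ are distinct. Condition on the set $S$ of indices of the $s$ largest values, and on the values outside $S$. Let $t$ be the largest of the latter. By the lack of memory, the variables $X_j-\max\{a_j,t\}$, $j\in S$, are then independent and exponential with mean $\beta$. The event in question forces $X_j\le t+\beta$ for all $j\in S$. Its probability is therefore at most $(1-\exp(-1))^s\le\exp(-s/3)$. ∎

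Combining the two lemmas gives the sparsity theorem.

**Theorem 4.1.** *With probability at least $1-1/p$, we have $\max_j\xi_j\le\eta$ and*
$$|J(x)|\le s_1\quad\text{for all }x\in\mathcal S.$$
*On this event, every global minimizer of $\Psi$ equals $x_B$ for some $B$ with $|B|\le s_1$.*

*Proof.* First, $\mathbb P(\max_j\xi_j>\eta)\le p\cdot p^{-3}\le1/(2p)$.

Apply Lemma 4.1 with $\delta=\beta/2=\eta/(6\ln p)$. Then $\ln|\mathcal N|\le798\,k(\kappa\ln p+m)\ln p$, so $s_1\ge3\ln(2p|\mathcal N|)$. By Lemma 4.2 and a union bound, the following holds with probability at least $1-1/(2p)$: for every $x'\in\mathcal N$, at most $s_1$ indices satisfy $d_j(x')+\xi_j\ge\Psi(x')-\beta$.

Given $x\in\mathcal S$, choose $x'$ as in Lemma 4.1. Each $j\in J(x)$ satisfies
$$d_j(x')+\xi_j\ge\Psi(x)-\delta\ge\Psi(x')-\beta .$$
Thus $|J(x)|\le s_1$. The last assertion follows from Lemma 3.1(3), which also shows that all minimizers lie in $\mathcal S$. ∎

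When only moderate accuracy is required, a greedy argument in the manner of [12] gives smaller sets.

**Lemma 4.3.** *For all shifts and every integer $T\ge1$, there is a set $B$ with $|B|\le2T$ and $\Psi(x_B)\le\Psi^*+3\Theta/T$.*

*Proof.* By (1), choose $a$ such that $H:=H_{B(a)}$ has minimum value $\Psi^*$. Note that $H\ge\Psi$. Start from $z_0:=x_0$ and $B_0:=\emptyset$. Obtain $B_{l+1}$ by adding to $B_l$ a pair that attains the maximum in $H(z_l)$, and put $z_{l+1}:=x_{B_{l+1}}$. Let
$$\alpha_l:=H(z_l)-\Psi^*\ge0\quad(l\ge0),\qquad\gamma_l:=\Psi^*-H_{B_l}(z_l)\ge0\quad(l\ge1).$$
Lipschitz continuity of the added function gives $\alpha_l+\gamma_{l+1}\le G\|z_{l+1}-z_l\|$. In particular, $\gamma_1\le\Theta$. For $l\ge1$, strong convexity gives $\gamma_l-\gamma_{l+1}\ge\frac\mu2\|z_{l+1}-z_l\|^2$. Hence
$$(\alpha_l+\gamma_{l+1})^2\le2\Theta(\gamma_l-\gamma_{l+1}).\tag{3}$$
It follows that $\gamma_{l+1}+\gamma_{l+1}^2/(2\Theta)\le\gamma_l$, and induction yields $\gamma_l\le4\Theta/(l+1)$. Summing (3) over $T\le l<2T$ gives $\sum\alpha_l^2\le8\Theta^2/T$. So $\alpha_l\le3\Theta/T$ for one of these indices. ∎

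We can now state the guarantee of the method.

**Theorem 4.2.** *With probability at least $1-1/p$, the output $\hat x$ of Algorithm 1 has the following properties.*

1. *It is an $(\eta,\varepsilon)$-solution.*
2. *If $\varepsilon=0$, it is a minimal solution of $\mathcal{SOP}_\ell$.*
3. *If $x_0$ is not $(\eta+\varepsilon)$-weakly minimal, then $F(\hat x)\prec^\ell F(x_0)$.*

*The algorithm treats at most $p^{2s}$ convex programs $\min H_B$. For $\varepsilon>0$, it uses $O\big(p^{2s}\kappa\ln(2\Theta/\varepsilon)\big)$ evaluations.*

*Proof.* Work on the event of Theorem 4.1. Some set $B$ treated in Step 3 satisfies $\Psi(x_B)\le\Psi^*+\varepsilon/2$. This follows from Theorem 4.1 if $s=s_1$, and from Lemma 4.3 if $s=s_2$. Since $\Psi$ is $G$-Lipschitz on $\mathcal D$,
$$\Psi(\hat x)\le\Psi^*+\varepsilon,\qquad\Psi(\hat x)\le\Psi(x_0)\le\eta .$$
Parts (1) and (2) of Lemma 3.1 now give the first property.

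If $\varepsilon=0$, the points kept in Step 4 are exactly the global minimizers of $\Psi$. Any $z$ with $F(z)\preceq^\ell F(\hat x)$ is such a minimizer. The choice of $\hat x$ then gives $F(\hat x)\preceq^\ell F(z)$.

Under the hypothesis of the third property, Lemma 3.1(1) gives $\Psi^*<\Psi(x_0)-\eta-\varepsilon\le-\varepsilon$. Thus $\Psi(\hat x)<0$, and Lemma 3.1(2) applies. The cost was counted in Section 3. ∎

**Remark 4.1.** The exponent can be made independent of $\kappa$ and $m$. With $T=\lceil\Theta^2/\delta^2\rceil$ in the proof of Lemma 4.1, we have $G\rho\le\delta$, so the anchors alone can serve as $\mathcal N$. Theorems 4.1 and 4.2 then hold with $s_1=O(k^2\ln^3p)$.

## 5 Worst-case test problems

We now show that the exponent in Theorem 4.2 is nearly optimal. A randomized first-order method may choose its evaluation points and its output in any way, based on earlier answers and its own randomness.

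**Theorem 5.1.** *There are absolute constants $c,k_0>0$ with the following property. Let $m\ge2$, and let $K$, $e$, $\mu$ and $G$ be arbitrary. Suppose that $0<\varepsilon\le\eta$ and $k_0\le k=\Theta/\eta\le p^{1/100}$. Consider a randomized method that makes at most $N$ evaluations and returns an $(\eta,\varepsilon)$-solution with probability at least $1/2$ on every problem with these data, $L=3\mu$ and $n\le p$. Then*
$$\log_pN\ \ge\ c\,\min\Big\{\frac\Theta\varepsilon,\ \frac{k\ln^2p}{\ln(k\ln p)\,\ln\ln p}\Big\}.$$

The construction has three layers. The first hides a small improvement, which can be detected only by guessing many entries of a word of length $q$. The second makes a point improvable whenever it avoids this guessing problem, unless part of its image is noticeably raised. The third is a tree that turns such a rise into a further improvement, for as long as the tolerance $\eta$ lasts. Each of the last two layers contributes almost a factor $\ln p$ to $q$.

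Rescaling the variables and the values, we may take $\mu=1/2$ and $G=32$, so that $\Theta=2^{11}$. Coordinate vectors are written $\mathbf 1_i$, and the remaining notation is local to this section. Fix integers $g\ge10$, $M\ge256$, $P\ge256$ and $r$, and put
$$q:=gM,\qquad\Delta:=\frac1{32q},\qquad\delta:=\frac1{1024g}.$$
We assume that
$$\eta/\delta+4\le r\le g,\tag{4}$$
which implies $\eta\le1$.

**The hidden word.** For $i\in[P]$, let $R_i:=\{t\mathbf 1_i\mid t\ge\Delta\}\subset\mathbb R^P$ and
$$\chi_i(y):=\big(1-4\operatorname{dist}(y,R_i)^2/\Delta^2\big)_+^2 .$$
For $\sigma\in[P]^q$ and $v=(v_1,\dots,v_q)\in(\mathbb R^P)^q$, define
$$A_\sigma(v):=\frac1q\sum_{j=1}^q\chi_{\sigma_j}(v_j),\qquad b_\sigma(v):=2^{-8}q\Delta^2\big(A_\sigma(v)-\tfrac14\big)_+^2 .$$

**Lemma 5.1.** *We have $0\le b_\sigma\le1$, and $\nabla b_\sigma$ is $\frac12$-Lipschitz. For fixed $v$ and uniformly random $\sigma$,*
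$$\mathbb P\big(b_\sigma(v)>0\big)\le P^{-q/8}.$$

*Proof.* Let $\Pi$ be the projection onto the convex set $R_i$. Then
$$\nabla\chi_i(y)=-\frac{16}{\Delta^2}\Big(1-\frac{4\|y-\Pi y\|^2}{\Delta^2}\Big)_+(y-\Pi y).$$
The map $y\mapsto y-\Pi y$ is nonexpansive. Hence $\nabla\chi_i$ has norm at most $4/\Delta$ and is $(32/\Delta^2)$-Lipschitz. It follows that $\|\nabla A_\sigma\|^2\le16/(q\Delta^2)$ and that $\nabla A_\sigma$ is $32/(q\Delta^2)$-Lipschitz. Since $0\le A_\sigma\le1$, we get $0\le b_\sigma\le1$, and $\nabla b_\sigma$ has Lipschitz constant at most $2^{-7}(16+32)<\frac12$.

Distinct rays $R_i$ are at distance $\sqrt2\Delta$. So, for each $j$, at most one $i$ has $\chi_i(v_j)>0$. If $b_\sigma(v)>0$, then $\sigma_j$ equals this index for more than $q/4$ values of $j$. That event has probability at most $2^qP^{-q/4}\le P^{-q/8}$. ∎

**The groups.** Split $[q]$ into groups $I_1,\dots,I_g$ of size $M$. A *label* of group $\gamma$ is a vector $\nu\in\{0,\dots,M\}^{I_\gamma}$, and $|\nu|$ denotes the sum of its entries. For $j\in I_\gamma$, put
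$$\tau_j(\nu):=\Delta\Big(\nu_j-\frac{|\nu|}{2M}\Big)\in\Big[-\frac1{64g},\frac1{32g}\Big].$$
Let $u=(u_1,\dots,u_g)$, where $u_\gamma$ has one real coordinate $u_\gamma(\nu)$ for each label. Define $Q(u,v):=\frac12(\|u\|^2+\|v\|^2)$ and, for $j\in I_\gamma$,
$$E_j(u,v):=Q(u,v)+\frac1{2g}+\min_\nu\{\tau_j(\nu)-u_\gamma(\nu)\}-\max_{i\in[P]}v_j(i).$$
Let $u^\circ_\gamma:=\mathbf 1_0/g$, where $0$ is the zero label. Then
$$E_j\ge-1,\qquad Q(u^\circ,0)=\frac1{2g},\qquad E_j(u^\circ,0)\le0.\tag{5}$$

Given $u$, let $\nu^\gamma$ be a label maximizing $u_\gamma(\cdot)$. Call group $\gamma$ *settled* if $\|u_\gamma-\mathbf 1_{\nu^\gamma}/g\|\le1/(4g)$. In that case $u_\gamma(\nu^\gamma)\ge3/(4g)$, and all other coordinates of $u_\gamma$ are at most $1/(4g)$. So $\nu^\gamma$ attains the minimum in $E_j$ for every $j\in I_\gamma$.

Call $j\in I_\gamma$ *blocked* if its group is not settled or if $\nu^\gamma_j=M$.

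**Lemma 5.2.** *We always have $\max_jE_j(u,v)\ge-2\delta$. If at least $q/4$ indices are blocked, then $\max_jE_j(u,v)\ge2\delta$.*

*Proof.* The average of the $E_j$ equals
$$\sum_{\gamma=1}^g\Big[\frac{\|u_\gamma\|^2}2+\frac1{2g^2}+\frac1q\sum_{j\in I_\gamma}\min_\nu\{\tau_j(\nu)-u_\gamma(\nu)\}\Big]+\sum_{j=1}^q\Big[\frac{\|v_j\|^2}2-\frac{\max_iv_j(i)}q\Big].$$
The second sum is at least $-1/(2q)\ge-2\delta$.

In the first sum, the term of a group that is not settled is at least
$$\frac12\Big\|u_\gamma-\frac{\mathbf 1_{\nu^\gamma}}g\Big\|^2-\frac1{64g^2}\ge\frac1{64g^2}=\frac M{64gq}.$$
The term of a settled group equals
$$\frac12\Big\|u_\gamma-\frac{\mathbf 1_{\nu^\gamma}}g\Big\|^2+\frac{\Delta|\nu^\gamma|}{2q}\ \ge\ \frac{|\{j\in I_\gamma\mid\nu^\gamma_j=M\}|}{64gq}.$$
Thus the first sum is at least the number of blocked indices divided by $64gq$. This is nonnegative, and it is at least $4\delta$ when at least $q/4$ indices are blocked. ∎

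**The tree.** A *leaf* is a word $\lambda\in[q]^r$. A *node* is a word $\pi$ over $[q]$ of length $|\pi|<r$, possibly the empty word $\emptyset$. The decision variable is $x=(y,u,v)$, where $y$ has one coordinate for each node. Define
$$h_{\lambda\pi}(x):=\tfrac12\|y-5\cdot\mathbf 1_\pi\|^2-b_\sigma(v)+\begin{cases}E_j(u,v)+|\pi|\delta&\text{if }\lambda\text{ begins with }\pi j,\ j\in[q],\\[2pt] Q(u,v)-2-|\pi|/g&\text{if }\lambda\text{ does not begin with }\pi.\end{cases}$$
Put $h_\lambda:=\min_\pi h_{\lambda\pi}$ and $x_0:=(5\cdot\mathbf 1_\emptyset,u^\circ,0)$. By (5), $h_\lambda(x_0)\le0$.

Expanding the minima over $\pi$, $\nu$ and $i$ writes $h_\lambda$ as a minimum of at most $q^r(M+1)^MP$ functions, which we call the *pieces* of $\lambda$. Each piece has the form
$$\tfrac12\|x\|^2+(\text{an affine function})-b_\sigma(v),$$
and it is bounded below by $-4$ in view of (4) and (5).

By Lemma 5.1, each piece is $\frac12$-strongly convex with a $\frac32$-Lipschitz gradient. Its gradient at $x_0$ has norm at most $\sqrt{50+4+1}<8$. Hence its gradient has norm at most $32$ within distance $16$ of $x_0$.

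**The objective map.** Since $m\ge2$ and $K$ is closed and pointed, there is a vector $d\notin K\cup(-K)$. By Lemma 2.1, $\phi(d)>0$ and $\phi(-d)>0$. We can therefore choose multiples $c_\lambda$ of $d$ with
$$\phi(c_{\lambda'}-c_\lambda)\ge6\qquad(\lambda'\ne\lambda).\tag{6}$$
Let $F_\sigma$ have the components $c_\lambda+o(x)e$, where $\lambda$ is a leaf and $o$ is a piece of $\lambda$. Since $w^\top e=1$ on $C$, this map satisfies the conditions of Section 2 with $\mu=\frac12$, $L=\frac32$ and $G=32$.

**Lemma 5.3.** *Let $\varepsilon<2^{-22}/q$. Every $(\eta,\varepsilon)$-solution $x=(y,u,v)$ for $F_\sigma$ satisfies $b_\sigma(v)>0$.*

*Proof.* Suppose that $F_\sigma(x)\preceq^\ell F_\sigma(x_0)+\eta e$ and $b_\sigma(v)=0$. We construct a point $x'$ with
$$h_\lambda(x')\le h_\lambda(x)-2^{-22}/q\quad\text{for every leaf }\lambda.\tag{7}$$
This gives $F_\sigma(x')\prec^\ell F_\sigma(x)-\varepsilon e$ and so proves the lemma.

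For each $\lambda$, the point $c_\lambda+h_\lambda(x_0)e$ lies in $F_\sigma(x_0)$. Hence some piece $o$ of some leaf $\lambda'$ satisfies $\phi(c_{\lambda'}-c_\lambda)+o(x)\le\eta\le1$. Since $o\ge-4$, (6) forces $\lambda'=\lambda$. Thus $h_\lambda(x)\le\eta$ for all $\lambda$.

If a node $\pi$ attains the minimum in $h_\lambda(x)$, then $\frac12\|y-5\cdot\mathbf 1_\pi\|^2-3\le1$. At most one node satisfies this inequality, because $5\sqrt2>2\sqrt8$. So a single node $\pi$ has $h_\lambda(x)=h_{\lambda\pi}(x)$ for all $\lambda$. Lemma 5.2 gives $|\pi|\delta-2\delta\le\eta$, and then $|\pi|\le r-2$ by (4).

Let $S$ be the set of indices $j$ that are not blocked and satisfy $\|v_j\|<\Delta$.

*Case 1: at least $q/4$ indices are blocked.* By Lemma 5.2, $E_j(u,v)\ge2\delta$ for some $j$. The word $\pi j$ is a node. Take $x':=(5\cdot\mathbf 1_{\pi j},u^\circ,0)$, and bound $h_\lambda(x')$ using this node and (5).

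- If $\lambda$ begins with $\pi j$, then $h_\lambda(x)\ge(|\pi|+2)\delta$ and $h_\lambda(x')\le(|\pi|+1)\delta$.
- If $\lambda$ begins with $\pi$ but not with $\pi j$, then $h_\lambda(x)\ge-1$ and $h_\lambda(x')\le-2$.
- Otherwise, $h_\lambda(x)\ge-2-|\pi|/g$ and $h_\lambda(x')\le-2-|\pi|/g-1/(2g)$.

Every $h_\lambda$ decreases by at least $\delta$, which gives (7).

*Case 2: $|S|\ge q/4$.* Consider a group with $n_\gamma:=|S\cap I_\gamma|>0$. It is settled. Put
$$\alpha:=u_\gamma(\nu^\gamma)\ge\frac3{4g},\qquad\theta:=\frac{n_\gamma\Delta}{2M}.$$
Obtain $\nu'$ from $\nu^\gamma$ by adding $1$ to the entries indexed by $S\cap I_\gamma$. It is a label, because these indices are not blocked. Replace $u_\gamma$ by $(\alpha-\theta)\mathbf 1_{\nu'}$, and replace $v_j$ by $(\|v_j\|+\Delta)\mathbf 1_1$ for $j\in S\cap I_\gamma$.

For $j\in I_\gamma$,
$$\tau_j(\nu')-(\alpha-\theta)=\tau_j(\nu^\gamma)-\alpha+\begin{cases}\Delta,&j\in S,\\0,&j\notin S.\end{cases}$$
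For $j\in S\cap I_\gamma$, the quantity $\max_iv_j(i)$ rises by at least $\Delta$. Thus none of the functions $E_j-Q$ increases. Since $\alpha\theta\ge12n_\gamma\Delta^2$ and $\theta^2/2\le n_\gamma\Delta^2/8$, the change in $Q$ is at most
$$-\alpha\theta+\tfrac12\theta^2+\tfrac32n_\gamma\Delta^2\le-10n_\gamma\Delta^2 .$$
Make this replacement in all such groups, keeping $y$ fixed. The term $-b_\sigma$ was zero and cannot increase. So every $h_{\lambda\pi}$ decreases by at least $10|S|\Delta^2\ge2^{-9}/q$, which gives (7).

*Case 3: neither case applies.* Then $\|v_j\|\ge\Delta$ for more than $q/2$ indices. Replace every $v_j$ by $\|v_j\|\mathbf 1_{\sigma_j}$. This leaves $Q$ unchanged and increases no $E_j$. At the new point $A_\sigma\ge\frac12$, so $b_\sigma\ge2^{-12}q\Delta^2=2^{-22}/q$. Again (7) holds. ∎

*Proof of Theorem 5.1.* We take $k_0$ sufficiently large, so that $p\ge k_0^{100}$ is large too. Put
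$$P:=\lfloor p^{1/4}\rfloor,\qquad M^*:=\Big\lfloor\frac{\ln p}{4\ln\ln p}\Big\rfloor,\qquad g^*:=\Big\lfloor\frac{2^{-25}k\ln p}{\ln(k\ln p)}\Big\rfloor .$$
Choose $10\le g\le g^*$ and $256\le M\le M^*$ to maximize $q=gM$ subject to $q<2^{-22}/\varepsilon$. The pair $(10,256)$ is admissible, since $\varepsilon\le2^{11}/k_0$. Either $q=g^*M^*$ or $2q\ge2^{-22}/\varepsilon$. Hence $q$ is at least a positive absolute constant times the minimum in the theorem.

Let $r:=\lceil2^{21}g/k\rceil+4$. Since $\eta/\delta=2^{21}g/k$, condition (4) holds for $k\ge2^{22}$. From $q\le(k\ln p)^2$ and $k\le p^{1/100}$, we get
$$r\ln q\le\tfrac18\ln p+10\ln(k\ln p)\le\tfrac14\ln p .$$
Also $(M+1)^M\le p^{1/4}$. So $F_\sigma$ has at most $q^{2r}(M+1)^MP\le p$ components, and we repeat one of them to obtain exactly $p$. The number of variables is at most $q^r+g(M+1)^M+qP\le p$.

Fix the randomness of the method. Run it, for at most $N$ evaluations, on the map obtained by replacing $b_\sigma$ with zero. The evaluation points and the output form a list of at most $N+1$ points that does not depend on $\sigma$.

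If $b_\sigma$ vanishes at all these points, then so does its gradient. The method then behaves identically on $F_\sigma$, and by Lemma 5.3 its output is not an $(\eta,\varepsilon)$-solution. By Lemma 5.1, for uniformly random $\sigma$ the probability of success is at most $(N+1)P^{-q/8}$. Averaging over the randomness of the method gives
$$N+1\ge\tfrac12P^{q/8}\ge\tfrac12p^{q/40},$$
and the theorem follows. ∎

Theorems 4.2 and 5.1 together give the following description of the complexity.

**Corollary 5.1.** *Fix a cone with $m\ge2$ and a condition number $\kappa\ge3$. Let $N^*$ be the least number of evaluations that suffices, in every dimension, to find an $(\eta,\varepsilon)$-solution with probability at least $1/2$. There are constants $c_1,c_2>0$ for which the following hold.*

1. *If $\varepsilon=\eta$ and $k_0\le k\le p^{1/100}$, then $p^{c_1k}\le N^*\le p^{c_2k}$.*
2. *If $k\ge k_0$ is fixed, $p$ is sufficiently large and $2^{-p}\le\varepsilon/\Theta\le1/(k\ln^2p)$, then*
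$$\frac{c_1k\ln^3p}{(\ln\ln p)^2}\le\ln N^*\le c_2k\ln^3p .$$

**Remark 5.1.** A positive tolerance $\eta$ is necessary for a quasi-polynomial bound. A $(0,\varepsilon)$-solution is also an $(\varepsilon,\varepsilon)$-solution. For $\varepsilon=\Theta p^{-1/100}$, finding one therefore takes $\exp(\Omega(p^{1/100}))$ evaluations.

**Remark 5.2.** The lower bound does not require widely spread images. Let $K=\mathbb R^m_+$, $e=(1,\dots,1)^\top$ and $m=\lceil\log_2p\rceil$. Then (6) holds when the $c_\lambda$ are six times the indicator vectors of distinct $\lfloor m/2\rfloor$-element subsets of $[m]$. The set $F_\sigma(x_0)$ has bounded diameter in the maximum norm, and $s_1$ is still $O(k\ln^2p)$.

## 6 Conclusion

We have studied the cost of finding a global solution of $\mathcal{SOP}_\ell$ that is nearly as good as a given point, for smooth and strongly convex components. Small random shifts make every global minimizer of the scalarization depend on few components (Theorem 4.1). As a result, Algorithm 1 returns an exact minimal solution with high probability after quasi-polynomially many convex programs (Theorem 4.2). It needs neither regularity nor a finitely generated cone.

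For a fixed cone and condition number, and in the range covered by Theorem 5.1, no randomized first-order method can reduce the exponent by more than a factor of order $\ln(k\ln p)\ln\ln p$. In particular, polynomial complexity in $p$ is impossible at high accuracy, even for a fixed small tolerance (Corollary 5.1).

Several questions remain. One is to close the logarithmic gap. Another is to decide whether exact solutions stay quasi-polynomial for components that are convex but not strongly convex. Finally, the constants in Algorithm 1 are far too large for direct use, and we have not tested it numerically. It would be useful to learn whether the same shifts speed up practical branch-and-bound codes.
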